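# How Many Criteria Does Robust Mean-Covariance Optimization Need When Returns Are Non-Negative?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When returns are real-valued and only their mean and covariance are known, Popescu showed that the worst case expected utility of a portfolio depends on two criteria, its mean and its variance. We study how many criteria are needed for $n$ non-negative returns. The criteria may be any continuous functions of the data, but they must serve all non-decreasing concave 1-Lipschitz utilities, all positive portfolios and all strictly feasible moments.

An exact reduction requires precisely $n(n+3)/2$ criteria. Indeed, within a certain open set of markets, the worst case shortfall curve of one portfolio determines every mean and every covariance. If an error of $\varepsilon$ portfolio standard deviations is allowed, the number lies between $c\min\{n^2,2^{c/\sqrt\varepsilon}\}$ and $\min\{n(n+3)/2,\,2^{C/\sqrt\varepsilon}\}$, for absolute constants $c,C>0$. Finally, we construct markets whose robust portfolios fill any prescribed compact subset of the open simplex as the utility varies.

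## 1 Introduction

This paper proves lower bounds on dimension reduction for robust optimization with non-negative returns. Write $\mathbf R\sim(\mu,\Sigma)^+$ if $\mathbf R$ is a random vector in $\mathbb R^n_+$ with mean $\mu$ and covariance $\Sigma$. A decision maker with utility $u$ and feasible set $\mathcal P$ solves

$$(G^+)\qquad \max_{x\in\mathcal P}\ U_u(\mu,\Sigma,x),\qquad U_u(\mu,\Sigma,x)=\inf_{\mathbf R\sim(\mu,\Sigma)^+}E[u(x'\mathbf R)].$$

Without the sign constraint, Popescu [14] simplifies this problem in two steps. First, her projection property shows that $x'\mathbf R$ can have any law with mean $\mu_x=x'\mu$ and variance $\sigma_x^2=x'\Sigma x$. These two criteria therefore determine the robust objective for every utility. Second, for increasing concave utilities, a robust solution lies on the solution curve of a parametric quadratic program (PQP). Yu et al. [16] extend the projection property to several shape-constrained families.

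Section 5.2 of [14] observes that two criteria no longer suffice for non-negative returns. Citing a companion working paper, which we know only through that summary, it reports that the projected laws also depend on the $n$ ratios $(\Sigma x)_i/\mu_i$. This suggests that a modestly longer list of criteria might restore the reduction, at least approximately. We determine how long the list must be.

Other work on non-negative returns is mainly computational. Bertsimas and Popescu [1, 2] prove NP-hardness of moment bounds on the orthant. Natarajan, Sim and Uichanco [12] give tractable bounds on robust utility. Completely positive formulations of related moment problems appear in [13, 15]. Closest to our question, Guo et al. [8] solve the case of two assets and two linear pieces in closed form, and show numerically what is lost by pooling the assets.

We know of no earlier lower bound on the number of criteria that grows with $n$. NP-hardness does not provide one, since we allow criteria that are arbitrarily hard to compute.

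**Contributions and Structure.** Section 2 defines the number $K(n,\varepsilon)$ of continuous criteria needed to determine $U_u$ within $\varepsilon\sigma_x$, simultaneously for all non-decreasing concave 1-Lipschitz $u$. Our lower bounds concern the worst case over markets.

- Section 3 proves that $K(n,0)=n(n+3)/2$. This remains true when all coefficients of variation are arbitrarily small.
- Section 4 proves that $K(n,\varepsilon)=\Theta(n^2)$ once $\varepsilon$ is below a small multiple of $1/\log^2 n$. This scale is sharp, since $K(n,\varepsilon)=n^{o(1)}$ when $\varepsilon\log^2n\to\infty$.
- Section 5 treats the second step of [14]. In suitable markets, the curve of robust solutions is replaced by a set of dimension $n-1$.

## 2 The Robust Objective and Its Criteria

A *market* is a pair $M=(\mu,\Sigma)$ for which some $\mathbf R\sim(\mu,\Sigma)^+$ exists. We call such a vector *feasible*. In the coordinates $(\mu,\Sigma+\mu\mu')$, markets form a convex subset of $\mathbb R^{n(n+3)/2}$. Its interior points are *strictly feasible*, and they satisfy $\Sigma\succ0$.

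For $\Gamma\succeq0$, a vector $\mathbf W$ drawn uniformly from the $2n$ points $\pm\sqrt n\,\Gamma^{1/2}e_j$ satisfies

$$E\mathbf W=0,\qquad \operatorname{Cov}\mathbf W=\Gamma,\qquad |\mathbf W_i|\le\sqrt{n\Gamma_{ii}}. \tag{1}$$

Hence every pair with $\Sigma\succ0$ and $\mu_i>\sqrt{n\Sigma_{ii}}$ for all $i$ is strictly feasible. Fix one such market $M_*$. For any market $M$ and $0<\eta\le1$, the mixture $M^\eta=(1-\eta)M+\eta M_*$, formed in the above coordinates, is strictly feasible.

An *instance* is a strictly feasible market together with a portfolio $x>0$. Let $\mathcal U$ be the class of non-decreasing concave 1-Lipschitz functions on $\mathbb R$.

**Definition 1.** *For $\varepsilon\ge0$, let $K(n,\varepsilon)$ be the least $K$ for which there are a continuous map $\Phi$ from $n$-asset instances to $\mathbb R^K$, and functions $V_u:\mathbb R^K\to\mathbb R$, such that*

$$|U_u(M,x)-V_u(\Phi(M,x))|\le\varepsilon\sigma_x\quad\text{for all instances }(M,x)\text{ and all }u\in\mathcal U.$$

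The coordinates of $\Phi$ are the criteria. Nothing is assumed about $V_u$. Continuity of $\Phi$ rules out packing many numbers into the digits of one. For real-valued returns, $\Phi=(\mu_x,\sigma_x)$ works with $\varepsilon=0$ by [14, Proposition 1].

The following upper bounds are proved in the Appendix.

**Proposition 1.** *We have $K(n,0)\le n(n+3)/2$. For an absolute constant $C$ and all $0<\varepsilon\le1$, we also have $K(n,\varepsilon)\le2^{C/\sqrt\varepsilon}$.*

Two of our constructions start on the boundary of the set of markets. The next lemma lets us move them to the interior. For a polynomial $h$ of degree at most two, let $\langle h\rangle_M$ be its expectation in market $M$.

**Lemma 1.** *Let $\mathbf R^k$ be feasible for $M_k$, where $M_k$ converges to a market $M=(\mu,\Sigma)$. A subsequence converges in law to a vector $\mathbf R\ge0$ with mean $\mu$ such that*

$$E[h(\mathbf R)]\le\langle h\rangle_M\quad\text{whenever }\deg h\le2\text{ and }h\ge0\text{ on }\mathbb R^n_+. \tag{2}$$

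*Along this subsequence, $E[u(x_k'\mathbf R^k)]\to E[u(x'\mathbf R)]$ whenever $x_k\to x$ and $u$ is Lipschitz.*

**Proof:** Bounded second moments give tightness and uniform integrability. Inequality (2) is Fatou's lemma. $\square$

We call any such $\mathbf R$ a *limit vector* of $M$.

## 3 Exact Reductions

Let $\mathbf T=1'\mathbf R$. The robust shortfall criterion of [14, Section 4.1.2] defines the curve

$$S(\alpha)=\sup_{\mathbf R\sim(\mu,\Sigma)^+}E[(\alpha-\mathbf T)_+],\qquad\alpha\in\mathbb R.$$

For real-valued returns, this curve reveals only the mean and variance of $\mathbf T$.

**Theorem 1 (One Portfolio Determines the Market).** *For every $n\ge1$ and $\delta>0$ there is a non-empty open set of markets, all satisfying $\sqrt{\Sigma_{ii}}\le\delta\mu_i$ for each $i$, no two of which have the same curve $S$. Consequently,*

$$K(n,0)=\frac{n(n+3)}2.$$

The robust CVaR curve also distinguishes these markets, because $S(\alpha)=\sup_{0<p<1}p\,(\alpha+\mathrm{CVaR}(p))$.

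The proof has two parts. We first read the values of a quadratic program from $S$. We then construct a program whose values locally determine all its coefficients. For $\Sigma\succ0$ and $t\ge0$, put

$$D(z)=(z-\mu)'\Sigma^{-1}(z-\mu),\qquad \psi(t)=\min\{D(z):z\ge0,\ 1'z=t\}.$$

The first lemma adapts the extremal construction of Marshall and Olkin [11].

**Lemma 2.** *Among markets with $\Sigma\succ0$ and $\mu_i\ge(1+\sqrt{2n})\sqrt{\Sigma_{ii}}$ for all $i$, the curve $S$ determines the function $\max\{\psi,1\}$.*

**Proof:** Let $\mathcal C$ be the closure of the set of pairs $(P(A),E[\mathbf T1_A])$, over feasible vectors $\mathbf R$ and events $A$ on arbitrary probability spaces. This set is compact and convex, and

$$S(\alpha)=\max\{\alpha p-y:(p,y)\in\mathcal C\}.$$

The curve determines $1'\mu=\lim_{\alpha\to\infty}(\alpha-S(\alpha))$. Taking complements of events shows that $\mathcal C$ is invariant under $(p,y)\mapsto(1-p,1'\mu-y)$. Thus $S$ determines the support function of $\mathcal C$ in a dense set of directions. It therefore determines $\mathcal C$, and with it

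$$p^*(t)=\max\{p:(p,pt)\in\mathcal C\}.$$

If $P(A)=p>0$, then $z=E[\mathbf R\mid A]$ is non-negative. Cauchy–Schwarz, applied to the covariance of $1_A$ and $(z-\mu)'\Sigma^{-1}\mathbf R$, gives $D(z)\le(1-p)/p$. Since $\psi$ is continuous, it follows that $p^*(t)\le1/(1+\psi(t))$.

Conversely, let $z$ attain $\psi(t)$, and set

$$a=z-\mu,\quad \rho=\max\{\psi(t),1\},\quad p=\frac1{1+\rho},\quad \Gamma=\frac{\Sigma-aa'/\rho}{1-p}\succeq0.$$

Let $\mathbf R=z$ with probability $p$. Otherwise let $\mathbf R=\mu-a/\rho+\mathbf W$, with $\mathbf W$ as in (1). This vector has mean $\mu$ and covariance $\Sigma$. It is non-negative because $|a_i|/\rho\le\sqrt{\Sigma_{ii}}$ and $\Gamma_{ii}\le2\Sigma_{ii}$. Hence $p^*(t)\ge1/(1+\rho)$.

Together, the two bounds give $\min\{p^*(t),1/2\}=1/(1+\rho)$. $\square$

A set *lies on no quadric* if no non-zero polynomial of degree at most two vanishes on it. This is a rank condition. Such a set therefore has a finite subset with the same property, and small perturbations of that subset retain it.

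The next construction adds one variable at a time, in the spirit of the long regularization paths of [7, 10]. Those papers count segments, whereas we need to exclude every quadratic relation.

**Lemma 3.** *For every $n\ge1$ there are a strictly convex quadratic $f$ on $\mathbb R^n$ and a vector $x>0$ such that the path*

$$z(\theta)=\arg\min_{z\ge0}\{f(z)-\theta x'z\},\qquad\theta\in\mathbb R,$$

*contains a strictly positive point and lies on no quadric.*

**Proof:** For $n=1$, take $f(z)=z^2/2$ and $x=1$. Suppose that $f(z)=z'Qz/2+c'z$ and $x$ work in dimension $n$. Define

$$\zeta(y)=\arg\min_{z\ge0}\{z'Qz/2-y'z\},$$

so that $z(\theta)=\zeta(\theta x-c)$. The map $\zeta$ is Lipschitz and is characterized by

$$y=Q\zeta-v,\qquad \zeta,v\ge0,\qquad \zeta_iv_i=0\ \text{ for all }i. \tag{3}$$

Choose $\theta_0$ so large that $y_0=\theta_0x-c>0$ and $\{z(\theta):\theta\le\theta_0\}$ lies on no quadric.

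*Step 1: a new direction.* The set of vectors $d$ satisfying

$$Q^{-1}(y_0+d)>0,\qquad y_0+2d<0$$

is open, and it contains $-y_0+\tau Q1$ for small $\tau>0$. Choose $d$ in this set. If $n\ge2$, choose it outside the finitely many proper subspaces spanned by $y_0$ and at most $n-2$ of the vectors $e_k,Qe_k$.

Put $\xi(w)=\zeta(y_0+wd)$. By (3), $\xi(1)>0$ and $\xi(w)=0$ near $w=2$. Let

$$w_i=\sup\{w\in[1,2]:\xi_i(w)>0\}\in(1,2).$$

By continuity, both $\zeta_i$ and $v_i$ in (3) vanish at $y=y_0+w_id$. If $w_i=w_j$ for some $i\ne j$, then (3) would place $d$ in an excluded subspace. The numbers $w_i$ are therefore distinct.

*Step 2: a limiting path.* We claim that the set

$$\{(z(\theta),0):\theta\le\theta_0\}\ \cup\ \{(\xi(w),w):w\ge0\} \tag{4}$$

lies on no quadric in $\mathbb R^{n+1}$. By the choice of $\theta_0$, a quadratic vanishing on the first part has the form $w(a'z+\beta w+\beta_0)$. If it also vanishes on the second part, the points near $w=2$ give $\beta=\beta_0=0$.

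Suppose that $a\ne0$. Among indices with $a_i\ne0$, choose the one with the largest $w_i$. There is a $w>1$ for which $\xi_i(w)>0$, while $\xi_j(w)=0$ for all other $j$ with $a_j\neq0$. Then $a'\xi(w)\ne0$, a contradiction. This proves the claim. The set (4) also contains the positive point $(\xi(1),1)$.

*Step 3: approximation by a true path.* Put $b=x-d$ and consider

$$F(z,w)=f(z)+w\,b'z+\gamma(w^2/2+\theta_0w),$$

with weight vector $(x,\gamma)$. For large $\gamma$, this quadratic is strictly convex. Its path satisfies

$$z=\zeta(\theta x-c-wb),\qquad w=(\theta-\theta_0-b'z/\gamma)_+.$$

Fix $\theta$ and let $\gamma\to\infty$. The first equation gives $|z|=O(1+w)$. The second then shows that $w$ stays bounded and tends to $(\theta-\theta_0)_+$. Thus the path converges pointwise to (4).

Both required properties are open conditions on finitely many points, so they hold for large $\gamma$. $\square$

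**Proof of Theorem 1:** Rescale the coordinates in Lemma 3 so that $x=1$, and let $Q$ be the Hessian of $f$. Choose points $z^1,\dots,z^N$ of the path that lie on no quadric, and put $t_j=1'z^j$.

Near a positive point, the path is a segment with direction $Q^{-1}1$. We can therefore choose $\mu=z(\theta^*)>0$ different from every $z^j$. Since $\nabla f(\mu)=\theta^*1$,

$$f(z)-\theta^*1'z=\tfrac12(z-\mu)'Q(z-\mu)+\text{constant}.$$

Set $\Sigma=\tau Q^{-1}$. Then $z^j$ is the unique minimizer defining $\psi(t_j)$. For small $\tau>0$ we have $\psi(t_j)>1$ for all $j$, and the variance conditions of the theorem and of Lemma 2 hold strictly. These inequalities persist near $(\mu,\Sigma)$.

Suppose that no neighborhood of $(\mu,\Sigma)$ has the asserted property. Then there are markets $M_k\ne\tilde M_k$, both tending to $(\mu,\Sigma)$, with equal shortfall curves. Their quadratics $D_k$ and $\tilde D_k$ are distinct. By Lemma 2, for large $k$ they have equal minima on each simplex $\{z\ge0:1'z=t_j\}$.

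Let $z_k^j$ and $\tilde z_k^j$ be the respective minimizers. Both tend to $z^j$. Fix a norm on quadratics and put $h_k=(D_k-\tilde D_k)/\|D_k-\tilde D_k\|$. Equality of the minima gives

$$h_k(z_k^j)\le0\le h_k(\tilde z_k^j).$$

A limit point of $(h_k)$ is then a non-zero polynomial of degree at most two that vanishes at every $z^j$. This is a contradiction, and the first assertion follows.

The utilities $r\mapsto-(\alpha-r)_+$ belong to $\mathcal U$. Any exact system of criteria $\Phi(\cdot,1)$ is therefore injective on an open subset of $\mathbb R^{n(n+3)/2}$. Invariance of domain gives $K(n,0)\ge n(n+3)/2$, and Proposition 1 gives equality. $\square$

**Example 1.** Let $x=(1,1)'$ and $\mu=(5,15)'$, and compare

$$\Sigma=\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{with}\quad\Sigma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

The two markets agree on $\mu_x$, $\sigma_x$ and both ratios $(\Sigma x)_i/\mu_i$. However, $\psi(0)$ equals $250$ in the first and $650/3$ in the second, so their shortfall curves differ. By the proof of Lemma 2, the largest possible probabilities of a zero return are $1/251$ and $3/653$.

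## 4 Approximate Reductions

Theorem 1 does not say how far apart the shortfall curves are. A different construction shows that order $n^2$ criteria remain necessary at inverse polylogarithmic accuracy.

**Theorem 2 (Number of Approximate Criteria).** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $0<\varepsilon\le1$,*

$$c\min\{n^2,\,2^{c/\sqrt\varepsilon}\}\ \le\ K(n,\varepsilon)\ \le\ \min\{n(n+3)/2,\ 2^{C/\sqrt\varepsilon}\}.$$

We build a market in which one return takes only $O(\log n)$ values. Each of order $n^2$ cross moments then imposes its own constraint on the law of that return.

### 4.1 Encoding Constraints in Cross Moments

Fix integers $m\ge1$ and $q\ge2$. Write $[q]=\{1,\dots,q\}$ and $\mathcal T=\{-4m,\dots,4m-1\}$. For $A\subseteq\{0,\dots,m-1\}$, define the symmetric set

$$\hat A=\{t\in\mathcal T:t\text{ is odd and }\lfloor|t|/4\rfloor\in A\}.$$

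Let $\nu_A$ be the law of $\pm(4\mathbf L+\mathbf Z)$. Here the sign is fair and independent, and $\mathbf L$ is uniform on $\{0,\dots,m-1\}$. Given $\mathbf L$, the variable $\mathbf Z$ is drawn as follows:

- If $\mathbf L\notin A$, it equals $0$ or $2$ with probabilities $1/4$ and $3/4$.
- If $\mathbf L\in A$, it equals $1$ or $3$ with probabilities $3/4$ and $1/4$.

In both cases $E\mathbf Z=3/2$ and $E\mathbf Z^2=3$. All the laws $\nu_A$ thus have mean zero and a common variance $v<16m^2$. Moreover,

$$\nu_A(\hat F)=|A\cap F|/m.$$

Take any $4q$ subsets $G_{h,a}$ of $\{0,\dots,m-1\}$, indexed by $h\in[4]$ and $a\in[q]$. For $s\in[q]^4$, put $A_s=\bigcap_{h=1}^4G_{h,s_h}$.

**Proposition 2.** *There are markets $M(B)$ with $O(q^2+qm^3)$ assets, depending continuously on $B\in[0,1]^{[q]^4}$, in which $\mathbf T=\mathbf R_1-4m$ has mean zero and variance $v$, and which have the following properties.*

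*(a) If $|A|\le m/2$ and $|A\cap A_s|/m\le B_s$ for all $s$, then $\mathbf T$ has law $\nu_A$ for some feasible vector.*

*(b) For every limit vector of $M(B)$, we have $\mathbf T\in\mathcal T$ almost surely and $P(\mathbf T\in\hat A_s)\le B_s$ for all $s$.*

The proof combines three familiar devices. Cross moments are adjusted one pair at a time, as in the factorization of diagonally dominant matrices [9]. Values are hidden in triples of pairwise independent variables, as in Bernstein's classical example. Second moments force variables to be binary, as in [4].

**Proof:** Given $A$ as in (a), we construct a non-negative vector whose first two moments do not depend on $A$. Those moments define $M(B)$. The choice $A=\emptyset$ is always allowed, so $M(B)$ is a market for every $B$. Start with $\mathbf T\sim\nu_A$.

*Step 1: variables that carry $B$.* Introduce $N=2q^2$ indices, one *left* and one *right* index for each $(a,b)\in[q]^2$. Put $F_i=G_{1,a}\cap G_{2,b}$ for a left index and $F_i=G_{3,a}\cap G_{4,b}$ for a right index.

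A left index $i$ and a right index $j$ together specify an $s\in[q]^4$, with $F_i\cap F_j=A_s$. Set $b_{ij}=b_{ji}=B_s$ for such pairs, and $b_{ij}=1$ for all other pairs $i\ne j$. Then

$$d_{ij}=b_{ij}-\nu_A(\hat F_i\cap\hat F_j)\in[0,1].$$

We construct $\mathbf X\ge0$ in $\mathbb R^N$ with

$$E\mathbf X_i=2,\quad E\mathbf X_i^2=17N,\quad E[\mathbf X_i\mathbf X_j]=b_{ij},\quad E[\mathbf X_i\mathbf T]=0. \tag{5}$$

When $\mathbf T$ is odd, put $\mathbf X_i=1\{\mathbf T\in\hat F_i\}$. The event that $\mathbf T$ is even has probability at least $1/2$. On that event, draw $\mathbf X$ independently of the value of $\mathbf T$, using the following unconditional masses.

For each unordered pair $i\ne j$, give mass $1/(4N^2)$ to the point $2N\sqrt{d_{ij}}\,(e_i+e_j)$. This corrects all cross moments and uses mass at most $1/8$.

Coordinate $i$ now lacks an amount $c_i\in[1/2,2]$ of its required mean, and an amount $v_i\ge16N$ of its required second moment. Give mass $c_i^2/v_i$ to the point $(v_i/c_i)e_i$. These masses total at most $1/4$. Put the remaining mass at zero. The first three equations in (5) now hold, and the last follows by symmetry in $\mathbf T$.

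*Step 2: shares.* Given $(\mathbf T,\mathbf X)$, draw the following triples independently:

- a *main triple* in $\mathbb Z_{8m}^3$, uniform subject to having sum $\mathbf T$ modulo $8m$;
- for each $(h,a)$, a triple of bits, uniform subject to having sum $1\{\mathbf T\in\hat G_{h,a}\}$ modulo $2$.

Call their entries *shares*. Given $(\mathbf T,\mathbf X)$, the shares are uniform and pairwise independent. For each share and each of its possible values, introduce the indicator that the share takes that value.

The joint first and second moments of $\mathbf T$, $\mathbf X$ and these indicators do not depend on $A$, and they are continuous in $B$.

*Step 3: assets.* A *pattern* $\pi$ assigns values to some of the shares. Let $\boldsymbol\Delta_\pi$ count the shares that disagree with $\pi$. This is an affine function of the indicators. If $\pi$ assigns the main triple, let $t(\pi)\in\mathcal T$ represent its sum modulo $8m$. The assets are:

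1. $\mathbf R_1=\mathbf T+4m$, all the $\mathbf X_i$, and all the indicators.
2. $8m\boldsymbol\Delta_\pi\pm(\mathbf T-t(\pi))$, for each pattern on the main triple.
3. $\boldsymbol\Delta_\pi-1$, for each pattern on the main triple and one bit triple $(h,a)$ whose parity differs from $1\{t(\pi)\in\hat G_{h,a}\}$.
4. $\mathbf X_i+\boldsymbol\Delta_\pi-1$, for each $i$ and each pattern on the two bit triples defining $F_i$ in which both parities are odd.

There are $O(q^2+qm^3)$ assets, and each is an affine function of those in the first family. Their moments therefore do not depend on $A$.

The first family is non-negative. An asset in the other families is non-negative whenever $\boldsymbol\Delta_\pi\ge1$. The case $\boldsymbol\Delta_\pi=0$ never occurs in family 3, and in families 2 and 4 it gives the value zero. This proves (a).

*Step 4: arbitrary limit vectors.* Every affine identity among the assets holds almost surely for a limit vector, by applying (2) to its square. In particular, the indicator coordinates of each share sum to one. Their pairwise products vanish, again by (2). Exactly one of them therefore equals one, so the limit vector defines a value for each share.

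Family 2 now forces $\mathbf T$ to be the element of $\mathcal T$ represented by the main triple. Family 3 forces each bit triple to have the correct parity. Families 1 and 4 give $\mathbf X_i\ge1\{\mathbf T\in\hat F_i\}$. For the pair $i,j$ specifying $s$, inequality (2) yields

$$P(\mathbf T\in\hat A_s)\le E[\mathbf X_i\mathbf X_j]\le B_s.\qquad\square$$

### 4.2 The Lower Bound

We choose the sets $A_s$ so that a concave utility can test each constraint separately. We then apply the Borsuk–Ulam theorem, as in the theory of continuous nonlinear widths [5].

**Proof of Theorem 2:** The upper bound is Proposition 1. For the lower bound, fix $q\ge2$ and put $m=\lceil2^{16}\ln q\rceil$.

*Step 1: the sets.* Choose the $G_{h,a}$ independently and uniformly at random. Then $|A_s|/m$ has mean $1/16$, and $|A_s\cap A_r|/m$ has mean at most $1/32$ for $r\ne s$. We require

$$\frac7{128}\le\frac{|A_s|}m\le\frac9{128},\qquad \frac{|A_s\cap A_r|}m\le\frac5{128}\quad(r\ne s). \tag{6}$$

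There are fewer than $q^8$ inequalities here. By Hoeffding's inequality, each fails with probability at most $\exp(-2m/128^2)\le q^{-8}$. We may therefore fix sets satisfying (6).

Restrict $B$ to the cube $\mathcal B=[5/128,\,9/128]^{[q]^4}$. Whenever $B_s=9/128$, Proposition 2(a) applies with $A=A_s$.

*Step 2: the utilities.* For integers $|t|\le4m$, put

$$w_s(t)=8mt-t^2-1\{t\in\hat A_s\}.$$

The first differences lie in $[0,16m]$, and the second differences are non-positive. Interpolate linearly and continue the two outer pieces. Then $u_s(r)=w_s(r-4m)/(16m)$ belongs to $\mathcal U$. For any centered $\mathbf T$ with values in $\mathcal T$,

$$E[w_s(\mathbf T)]=-E\mathbf T^2-P(\mathbf T\in\hat A_s). \tag{7}$$

*Step 3: separated instances.* Consider the instances $I(B)=(M(B)^\eta,x^\eta)$, where $x^\eta=(1,\eta,\dots,\eta)'$. For small $\eta$, all of them have $\sigma_x\le4m$. We claim that, for small $\eta$ and all $B\in\mathcal B$ and $s$,

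$$\begin{aligned}B_s=\tfrac9{128}&\ \Longrightarrow\ 16m\,U_{u_s}(I(B))\le-v-\tfrac7{128}+\tfrac1{512},\\ B_s=\tfrac5{128}&\ \Longrightarrow\ 16m\,U_{u_s}(I(B))\ge-v-\tfrac5{128}-\tfrac1{512}.\end{aligned} \tag{8}$$

For the first implication, mix the vector from Proposition 2(a) with a fixed feasible vector of $M_*$. By (6) and (7), the expectation of $16m\,u_s$ is at most $-v-7/128+O(\eta)$, uniformly in $B$ and $s$.

Suppose that the second implication fails along a sequence $\eta\to0$. Pass to a subsequence on which $s$ is fixed and $B$ converges. Lemma 1 gives a limit vector with $E[w_s(\mathbf T)]\le-v-5/128-1/512$. This vector has $E\mathbf T=0$ and $E\mathbf T^2\le v$, which contradicts (7) and Proposition 2(b). This proves (8).

*Step 4: counting criteria.* Suppose that $\varepsilon\le2^{-14}/m^2$ and that $\Phi$ satisfies Definition 1 with fewer than $q^4$ coordinates. The boundary of $\mathcal B$ is a centrally symmetric sphere of dimension $q^4-1$. By the Borsuk–Ulam theorem, $\Phi\circ I$ takes the same value at two opposite boundary points.

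In some coordinate $s$, these points have the values $5/128$ and $9/128$. By (8), their robust values for $u_s$ differ by more than $2^{-11}/m$. Definition 1 bounds the same difference by $8m\varepsilon\le2^{-11}/m$, a contradiction.

Since $m=O(\ln q)$, the construction uses $O(q^2)$ assets. We can increase their number by repeating assets before perturbing. Hence there are absolute constants $C_0,c_0>0$ such that

$$K(n,\varepsilon)\ge q^4\quad\text{whenever }q\ge2,\quad n\ge C_0q^2,\quad \varepsilon\le c_0/\ln^2q.$$

Put $y=\min\{\sqrt{n/C_0},\exp\sqrt{c_0/\varepsilon}\}$. If $y\ge2$, take $q=\lfloor y\rfloor$. Otherwise use $K(n,\varepsilon)\ge1$, which follows by considering $u(r)=r$. In both cases $K(n,\varepsilon)\ge y^4/16$, as required. $\square$

The construction also gives a bound that does not involve continuity. By (8), no two vertices of $\mathcal B$ can share a summary at this accuracy. Any binary encoding that distinguishes their robust objectives therefore needs at least $q^4$ bits.

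## 5 Robust Portfolios and Parametric Programs

We turn from robust values to robust solutions. Let $\mathcal P=\{x\ge0:1'x=1\}$. For real-valued returns, one PQP curve contains a solution for every utility in $\mathcal U$ [14, Corollary 1].

**Theorem 3 (A Full-Dimensional Set of Robust Portfolios).** *Let $n\ge2$, and let $\mathcal X$ be a compact set of strictly positive portfolios in $\mathcal P$. There is a strictly feasible market in which each $x\in\mathcal X$ is the unique solution of $(G^+)$ for some $u\in\mathcal U$.*

For a known discrete law, utilities supporting a given portfolio can be built from first order conditions; see Dybvig and Ross [6]. We start from a law that is determined by its moments, and preserve the conclusion under perturbation by a fixed point argument.

**Proof:** Choose $\delta>0$ so that all coordinates of points in $\mathcal X$ are at least $2\delta$. Let $\mathcal Y=\{y\in\mathcal P:y_i\ge\delta\text{ for all }i\}$ and $c_j=(2/\delta)^j$. For $y\in\mathcal Y$, the numbers $c_jy_j$ increase strictly with $j$.

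Let $\mathbf R^0$ be uniform on $\{c_1e_1,\dots,c_ne_n\}$, and let $M$ be its market. By (2), every limit vector of $M$ satisfies $\mathbf R_i\mathbf R_j=0$ for $i\ne j$ and $\sum_j\mathbf R_j/c_j=1$. It has the same mean as $\mathbf R^0$, and hence the same law.

For $y\in\mathcal Y$, define $u_y\in\mathcal U$ by setting $u_y(0)=0$ and letting its derivative interpolate linearly between the points

$$(0,1),\quad(c_1y_1,1/c_1),\ \dots,\ (c_ny_n,1/c_n),\quad(2c_n,0).$$

The derivative is constant outside $[0,2c_n]$. The map $y\mapsto u_y$ is continuous in the uniform norm. On $[0,2c_n]$, these utilities are strongly concave with a common modulus $\kappa>0$.

The function $E[u_y(x'\mathbf R^0)]=\frac1n\sum_ju_y(c_jx_j)$ is strictly concave on $\mathcal P$. All its partial derivatives at $x=y$ equal $1/n$, so $y$ is its unique maximizer.

Now consider $M^\eta$. By Lemma 1, as $\eta\to0$,

$$E\big[\mathbf R\mathbf R'\,1\{\max_i\mathbf R_i<2c_n\}\big]\longrightarrow\tfrac1n\operatorname{diag}(c_1^2,\dots,c_n^2),$$

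uniformly over feasible vectors. For small $\eta$, the functions $x\mapsto E[u_y(x'\mathbf R)]$ therefore have a common modulus of strong concavity on $\mathcal P$. Their infimum $U_{u_y}(M^\eta,x)$ is strongly concave in $x$ and jointly continuous in $(x,y)$. It has a unique maximizer $x^\eta(y)$, which is continuous in $y$.

Lemma 1 and compactness also give $U_{u_y}(M^\eta,x)\to E[u_y(x'\mathbf R^0)]$ uniformly on $\mathcal P\times\mathcal Y$. Thus $x^\eta(y)\to y$ uniformly. Fix a small $\eta$ for which $\|x^\eta(y)-y\|_\infty\le\delta$ on $\mathcal Y$.

For any $x\in\mathcal X$, the continuous map $y\mapsto x+y-x^\eta(y)$ sends $\mathcal Y$ into itself. Brouwer's theorem gives a fixed point $y$, at which $x^\eta(y)=x$. $\square$

**Corollary 1.** *For every $n\ge2$ there is a strictly feasible market in which:*

*(a) any locally Lipschitz family of portfolios containing a solution of $(G^+)$ for every $u\in\mathcal U$ has at least $n-1$ parameters;*

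*(b) any continuous criteria that determine all the objectives $U_u$, $u\in\mathcal U$, exactly on $\mathcal P$ number at least $n-1$, even if they are designed for this market alone.*

**Proof:** Take $\mathcal X$ with non-empty interior in $\mathcal P$. A family as in (a) must cover $\mathcal X$, and locally Lipschitz maps do not increase Hausdorff dimension. Criteria as in (b) must be injective on $\mathcal X$, since each of its points is a unique maximizer. Invariance of domain completes the proof. $\square$

## 6 Conclusions

Non-negativity raises the number of continuous criteria needed for all utilities from two to exactly $n(n+3)/2$. A reduction whose size does not depend on $n$ survives only approximately, and its optimal size is $2^{\Theta(1/\sqrt\varepsilon)}$ as $\varepsilon\to0$. The single parameter of the PQP must likewise be replaced by $n-1$ parameters in some markets.

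These are worst case statements. The markets of Theorem 1 have small coefficients of variation, but those of Theorem 2 have some large variances and nearly singular covariance matrices. We do not know how many approximate criteria are needed when the correlation matrix is well conditioned.

## Appendix

**Proof of Proposition 1:** Since $x>0$, multiplying coordinate $i$ by $x_i$ is a bijection of the orthant. The numbers $x_i\mu_i$ and $x_ix_j\Sigma_{ij}$, $i\le j$, therefore determine the possible laws of $x'\mathbf R$. This gives the first bound.

For the second, we use Bronshtein's entropy bound [3]. For $0<\delta\le2$, the concave 1-Lipschitz functions on $[-1,1]$ that vanish at zero can be partitioned into at most $\exp(C_1/\sqrt\delta)$ classes of uniform diameter at most $\delta$, where $C_1$ is absolute. For $\delta>2$, one class suffices.

Let $\mathcal U_0=\{g\in\mathcal U:g(0)=0\}$. For each $j\ge0$, classify $g$ by applying this result to $t\mapsto2^{-j}g(2^jt)$, with $\delta=\varepsilon2^j/8$. The common refinement has

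$$N\le\exp\Big(C_1\sum_{j\ge0}(\varepsilon2^j/8)^{-1/2}\Big)=2^{O(1/\sqrt\varepsilon)}$$

classes. Two functions in one class differ by at most $\varepsilon4^j/8$ on $[-2^j,2^j]$, and hence by at most $\varepsilon(1+t^2)/2$ at every $t$. Their expectations under any law with mean zero and variance one differ by at most $\varepsilon$.

Choose representatives $g_1,\dots,g_N$. As criteria, take $\mu_x$, $\sigma_x$ and

$$\phi_k=\inf_{\mathbf R\sim(\mu,\Sigma)^+}E\Big[g_k\Big(\frac{x'\mathbf R-\mu_x}{\sigma_x}\Big)\Big],\qquad k=1,\dots,N.$$

Given $u$, the first two criteria determine the function $g(t)=[u(\mu_x+\sigma_xt)-u(\mu_x)]/\sigma_x$ in $\mathcal U_0$. If $g$ belongs to class $k$, then $u(\mu_x)+\sigma_x\phi_k$ is within $\varepsilon\sigma_x$ of $U_u$.

It remains to check continuity. For fixed $(a,b)$, the value $\inf E[g_k(a'\mathbf R+b)]$ is finite and convex in $(\mu,\Sigma+\mu\mu')$, so it is continuous at strictly feasible markets. Replacing $(a,b)$ by $(\tilde a,\tilde b)$ changes it by at most $\sum_i\mu_i|a_i-\tilde a_i|+|b-\tilde b|$. It is therefore jointly continuous, and so is each $\phi_k$. $\square$
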